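\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\def\Cc{{\cal C}}
\def\Nc{{\cal N}}
\def\cAI{{\rm cAI}}
\def\Var{{\rm Var}}
\def\Re{{\rm Re}\,}
\def\Im{{\rm Im}\,}
\def\dd{\,{\rm d}}
\def\ii{{\rm i}}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\La{\Lambda}
\def\om{\omega}
\def\si{\sigma}
\def\qed{\hfill$\Box$}

\begin{document}
\title{Minimax conditional Akaike information under covariate shift and the limits of small area prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small the conditional Akaike information of a small area can be made when the distribution of the random effects is unknown and the sampling fraction is small. Suppose that $n$ out of $N$ units are sampled in each of $q$ areas, and let $\La=(n/N)\log q$. We show that the minimax excess over the oracle equals $\Cc(\La)+o(1)$, where $\Cc$ is a universal function defined by a channel capacity. The excess is $\log\{2\pi/(e\La)\}+o(1)$ when $\La\to0$, and $\exp[-\{2\pi/(\pi+4)+o(1)\}\La]$ when $\La\to\infty$. Hence the oracle can be matched if and only if $N=o(n\log q)$. The results cover unbalanced designs, unknown regression and variance parameters, and both unit-level and area-level prediction.
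\end{abstract}

\section{Introduction}

Small area estimation uses linear mixed models to predict the unsampled part of an area from a few sampled units and from the data of other areas. A standard measure of the quality of a predictive distribution in these models is the conditional Akaike information (cAI) of Vaida and Blanchard (2005). Its estimation was developed by Greven and Kneib (2010) and Kawakubo and Kubokawa (2014), among others. Kawakubo, Sugasawa and Kubokawa (2018) observed that the design of the unsampled units differs from that of the sample, and extended the cAI to this covariate shift.

These works compare normal plug-in densities. They leave open what the best attainable cAI is, and how much can be gained by borrowing strength if the random effects are not known to be normal. For point prediction of normal means, an unknown prior costs little (Jiang and Zhang, 2009). A predictive distribution is a more demanding target, because the unsampled units determine the random effect far more precisely than any sample does.

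In this study, we answer these questions when the area sample sizes are bounded and the population size of the area diverges. The distribution of the random effects is arbitrary apart from its mean and a bound on its variance. The answer depends on the design through a single number $\La$, which in a balanced design is the sampling fraction times the logarithm of the number of areas. We determine the minimax excess cAI up to $o(1)$ for every behavior of $\La$, and find its sharp constants as $\La\to0$ and $\La\to\infty$. The second constant, $2\pi/(\pi+4)$, comes from a sharp inequality for the Hellinger distance between normal mixtures.

The closest work is that of Sarkar, Mukherjee and Yano (2026), who studied empirical Bayes predictive densities under covariate shift in the same model. They obtained upper bounds on the regret for classes of priors with parametric metric entropy and for a bounded number of future observations per area. Kim and Sen (2026) gave upper and lower bounds for estimating posterior densities under smooth priors. Jia, Polyanskiy and Wu (2023), Jung and Gao (2026) and Chen and Wu (2026) compared different divergences between normal mixtures at one noise level, whereas we must pass from one noise level to a much smaller one.

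Several of our tools are classical. The reduction of a predictive density to a mixture with smaller variance is that of George, Liang and Xu (2006). The frequency cutoff of order $\sqrt{\log q}$ comes from deconvolution (Carroll and Hall, 1988; Fan, 1991; Butucea and Tsybakov, 2004). Lattice and continuous distributions whose characteristic functions agree on an interval appear in Feller (1971, Chapter XV). We also use the redundancy--capacity theorem (Kemperman, 1974; Haussler, 1997). Our threshold resembles the $n\log n$ limit for predicting unseen species (Orlitsky, Suresh and Wu, 2016).

Section 2 describes the models, and Section 3 gives the results. Section 4 applies them to small area estimation, and Section 5 discusses what remains open. The Appendix contains the proofs.

\section{The prediction problem}

We write $\phi_v$ for the $\Nc(0,v)$ density, $\phi=\phi_1$, and $\chi_G$ for the characteristic function of $G$. The Kullback--Leibler divergence is $D$, mutual information is $I$, and $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. The letters $c$ and $C$ denote positive constants that may change from line to line.

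\subsection{Model for the observed data}

We observe $y=(y_1,\dots,y_q)$, where
\[
y_i=X_i\beta+z_ib_i+\ep_i,\qquad b_i\sim G,\qquad \ep_i\sim\Nc_{n_i}(0,\si^2I_{n_i}).
\]
The matrices $X_i$ and vectors $z_i$ are known, and the scalars $b_i$ and the vectors $\ep_i$ are all independent. The parameter $\theta=(\beta,\si^2,G)$ ranges over the set $\Theta$ defined by
\[
\beta\in\mathbb R^p,\qquad \si_L^2\le\si^2\le\si_U^2,\qquad \int b\dd G(b)=0,\qquad \int b^2\dd G(b)\le\tau^2,
\]
for given positive constants $\si_L\le\si_U$ and $\tau$.

Let $a_i=z_i^\top z_i$, and arrange these numbers as $a_{(1)}\ge\dots\ge a_{(q)}$. The observed design enters our results through
\[
H=\max_{1\le k\le q}a_{(k)}\log k .
\]

\subsection{Model for prediction}

We label the area of interest as area 1. The target is
\[
\tilde y=\tilde X\beta+\tilde zb_1+\tilde\ep,\qquad \tilde\ep\sim\Nc_m(0,\si^2\tilde R),
\]
where $\tilde X$, $\tilde z$ and the positive definite matrix $\tilde R$ are known, and $\tilde\ep$ is independent of all the $b_i$ and $\ep_i$. We put
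\[
N=a_1+\tilde z^\top\tilde R^{-1}\tilde z,\qquad \La=H/N .
\]
In Section 4, $N$ will be the population size of the area. We let $q\to\infty$ under the following conditions.
\begin{itemize}
\item[(C1)] $0<a_L\le a_i\le a_U$ and $\|X_i^\top z_i\|\le C$ for all $i$, with $a_L$ and $a_U$ fixed.
\item[(C2)] There are estimators $\hat\beta$ and $\hat\si^2$, based on $y_2,\dots,y_q$, such that $\sup_\Theta E\{\|\hat\beta-\beta\|^2+(\hat\si^2-\si^2)^2\}\le C/q$.
\item[(C3)] $n_1+m+{\rm tr}(X_1^\top X_1)+{\rm tr}(\tilde X^\top\tilde R^{-1}\tilde X)\le CN$.
\item[(C4)] $N\to\infty$ and $N/q\to0$.
\end{itemize}
By (C1), $a_L\log q\le H\le a_U\log q$. The divergence of $N$ may be arbitrarily slow.

\section{Minimax conditional Akaike information}

\subsection{Excess cAI under covariate shift}

For any predictive density $\hat p(\tilde y|y)$, let $\cAI(\hat p)=-2E\log\hat p(\tilde y|y)$, with the expectation taken over $y$, $\tilde y$ and the random effects. For a plug-in density, this is the contribution of area 1 to the cAI of Kawakubo et al.\ (2018). It is minimized by the oracle $p_\theta(\tilde y|y_1)$, the true conditional density. Our object is the minimax excess
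\[
R_q=\inf_{\hat p}\sup_{\theta\in\Theta}\{\cAI(\hat p)-\cAI(p_\theta)\}
=\inf_{\hat p}\sup_{\theta\in\Theta}2E\,D\big(p_\theta(\cdot|y_1)\,\|\,\hat p(\cdot|y)\big).
\]

\subsection{Drawback of the plug-in density}

We first explain why the infimum should not be restricted to plug-in densities. Consider the random intercept model with $b_i\sim\Nc(0,\psi\si^2)$, known $\psi>0$, and $n$ sampled and $r$ unsampled units in every area. Put $g=\psi/(1+n\psi)$. The plug-in density for the unsampled mean has variance $\si^2/r$, whereas the true conditional variance is $\si^2(g+1/r)$. Even at the true parameters its excess cAI is $rg-\log(1+rg)$, which grows linearly in $r$. A candidate model can therefore profit from overestimating $\si^2$.

\begin{prp}\label{prp}
In this model, let there be one covariate, with independent $\Nc(0,1)$ values and coefficient $\beta\ne0$. Let $\cAI_1$ and $\cAI_0$ be the area-level cAI of Kawakubo et al.\ (2018), summed over areas, for the candidates with and without the covariate. Put $\delta=(1-g)\beta^2/\si^2$. For fixed $n$ and $r$ and almost every covariate sequence,
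\[
\lim_{q\to\infty}\frac{\cAI_0-\cAI_1}{q}
=\log(1+\delta)+\frac{g\beta^2}{\si^2(1+\delta)}\left\{1-\frac{r(1-\psi)}{1+n\psi}\right\}.
\]
\end{prp}

If $\psi<1$ and $r$ is large, the limit is negative. The area-level cAI then prefers to omit the true covariate, although this increases the mean squared prediction error. This is consistent with the small models selected by the area-level criterion in the land price study of Kawakubo et al.\ (2018), where the estimate of $\psi$ is about $0.45$.

\subsection{Evaluation of the minimax excess}

Roughly speaking, the data reveal $\chi_G(t)$ for $\si^2t^2<H$ and for no other $t$. This suggests the following limiting problem. Let $B$ be a real random variable and $U$ any random variable. We call $(U,B)$ \emph{$\la$-hidden} if
\[
E(e^{\ii tB}\mid U)=E(e^{\ii tB})\quad\mbox{almost surely, whenever }t^2\le\la .
\]
With $Z\sim\Nc(0,1)$ independent of $(U,B)$, define
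\[
\Cc(\la)=2\sup\{I(U;B+Z):(U,B)\mbox{ is $\la$-hidden}\},\qquad\la>0.
\]
The behavior of $\Cc$ at infinity is governed by the constant
\[
c_*=\frac{2\pi}{\pi+4}=0.8798\ldots
\]
through the next inequality, which needs no moment or support condition.

\begin{lem}\label{lem:hel}
There is an absolute constant $C$ with the following property. If $\om\ge1$ and two probability measures satisfy $\chi_G=\chi_{G'}$ on $[-\om,\om]$, then
\[
h^2(G*\phi,G'*\phi)\le\exp(-c_*\om^2+C\om).
\]
\end{lem}

The usual sinusoidal perturbation of a slowly varying density gives only about $e^{-\om^2}$. The worst case instead places the oscillation in a deep trough of the mixing density, where a small difference is easier to detect. This construction, given in the proof of the next theorem, shows that $c_*$ cannot be increased.

\begin{thm}\label{thm:cap}
The function $\Cc$ is finite, positive and continuous, and has the following properties.
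\begin{itemize}
\item[\rm(i)] $\Cc(\la)\le\Cc(s\la)\le\Cc(\la)+\log(1/s)$ for $0<s<1$.
\item[\rm(ii)] $0\le\Cc(\la)-\log\{2\pi/(e\la)\}\le C\la$ for $0<\la\le1$.
\item[\rm(iii)] $c\la^{-8}\exp(-c_*\la)\le\Cc(\la)\le\exp(-c_*\la+C\sqrt\la)$ for all large $\la$.
\end{itemize}
\end{thm}

The next two lemmas connect $\Cc$ with $R_q$. In both, (C1)--(C4) are assumed, $\eta\in(0,1/4)$ is fixed, $q$ is large enough, and $c$ may depend on $\eta$.

\begin{lem}\label{lem:up}
$R_q\le\Cc((1-\eta)\La)+q^{-c}+CN/q$.
\end{lem}

\begin{lem}\label{lem:low}
Uniformly over $(1+\eta)\La$-hidden pairs $(U,B)$ with $\Var(B)\le N\tau^2/\si_L^2$,
\[
R_q\ge2I(U;B+Z)-q^{-c}.
\]
\end{lem}

The predictor behind Lemma \ref{lem:up} estimates $\chi_G$ up to the cutoff. It then uses a minimax density for the mixtures that are compatible with this estimate. Combining these lemmas with Theorem \ref{thm:cap} gives our main result.

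\begin{thm}\label{thm:main}
Under {\rm(C1)--(C4)},
\begin{equation}\label{eq:main}
R_q=\Cc(\La)+o(1).
\end{equation}
In particular, $R_q\to0$ if and only if $\La\to\infty$. Moreover,
\begin{align}
R_q&=\log\frac{2\pi}{e\La}+o(1)&&\mbox{if }\La\to0,\label{eq:small}\\
R_q&=\exp\left[-\left\{\frac{2\pi}{\pi+4}+o(1)\right\}\La\right]&&\mbox{if }\La\to\infty.\label{eq:large}
\end{align}
\end{thm}

None of these expressions involves $\tau^2$, $\si^2$ or the fixed-effect covariates. The lower bounds are proved with $\beta$ and $\si^2$ held fixed, so the excess is due to the unknown $G$ alone.

\section{Application to small area estimation}

Consider the nested error regression model of Battese, Harter and Fuller (1988),
\[
Y_{ik}=x_{ik}^\top\beta+b_i+\ep_{ik}\qquad(i=1,\dots,q;\ k=1,\dots,N_i),
\]
with $b_i\sim G$ and $\ep_{ik}\sim\Nc(0,\si^2)$, where $n_i\ge1$ units are sampled in area $i$. Suppose that $p$, the $n_i$ and the covariates are bounded. Suppose also that the smallest eigenvalue of $\sum_iX_i^\top X_i$ is at least $cq$, and that at least $cq$ areas have $n_i\ge2$. Then (C1) holds with $a_i=n_i$, and (C2) holds for the ordinary least squares estimator and the within-area residual variance.

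Let $r=N_1-n_1$. The unit-level model for prediction has $m=r$, $\tilde z=(1,\dots,1)^\top$ and $\tilde R=I_r$. The area-level model, whose target is the unsampled mean, has $m=1$, $\tilde z=1$ and $\tilde R=1/r$. Both satisfy (C3) with $N=N_1$. Hence, if $N_1\to\infty$ and $N_1=o(q)$, Theorem \ref{thm:main} applies to both with the same value
\[
\La=\frac1{N_1}\max_{1\le l\le\max_i n_i}\ l\log\#\{i:n_i\ge l\}.
\]
Table \ref{tab} summarizes the balanced case.

\begin{table}[htbp]
\centering
\caption{Minimax excess cAI when $n_i=n$ and the sampling fraction is $f=n/N_1$.}\label{tab}
\begin{tabular}{ll}
\toprule
Regime&$R_q$\\
\midrule
$f\log q\to\infty$&$q^{-\{2\pi/(\pi+4)+o(1)\}f}$\\
$f\log q\to\la\in(0,\infty)$&$\Cc(\la)+o(1)$\\
$f\log q\to0$&$\log(1/f)-\log\log q+\log(2\pi/e)+o(1)$\\
\bottomrule
\end{tabular}
\end{table}

The last row measures the value of borrowing strength. With $\beta$ and $\si^2$ known, the predictive density based on a flat prior for $b_1$ uses no other area. Its excess cAI is $\log(1/f)-2I(b_1;\tilde y\mid y_1)$, whose maximum over $G$ is $\log(1/f)$. Thus the best use of the other areas reduces the worst-case excess by $\log\log q-\log(2\pi/e)+o(1)$.

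The formula for $\La$ also bears on survey design. Tripling the sample size in $\sqrt q$ of the areas adds a vanishing proportion to the total sample, yet it multiplies $\La$ by $3/2$. A balanced design with $n$ units per area would need $q^{3/2}$ areas to reach the same value.

\section{Discussion}

We have determined the smallest excess cAI that can be guaranteed for a small area without a model for the random effects. The oracle predictive distribution can be learned precisely when the population of the area is of smaller order than $H$.

Several questions remain. We have no closed form for $\Cc(\la)$ at a fixed $\la$, and we have not studied how to compute the optimal predictor. The distributions used for (\ref{eq:small}) are nearly lattice distributions, so smoothness assumptions on $G$ would define a different problem. Finally, our proofs use normal errors and a scalar random effect.

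\appendix
\section{Appendix}

We use the data-processing inequality and the following standard facts. First, $I(U;Y)=\min_pE\,D(P_{Y|U}\|p)$. Second, for $0<\ep<1$,
\begin{equation}\label{eq:mix}
(1-\ep)D(P_1\|p)\le D\big((1-\ep)P_1+\ep P_2\,\|\,p\big)+\ep\log(e/\ep),
\end{equation}
because the average of the two divergences exceeds that of the mixture by at most the entropy of the mixing label. Third,
\begin{equation}\label{eq:div}
h^2\le\int\frac{(p-p')^2}{p+p'}\le2h^2,\qquad
h^2\le D(p\|p')\le C\Big(1+\log\sup\frac p{p'}\Big)h^2,
\end{equation}
where $h^2=h^2(p,p')$. The last bound follows from $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$.

\subsection{Proof of Proposition \ref{prp}}

Let $\hat\si_j^2$ be the maximum likelihood estimator under candidate $j$. Let $e_{ji}$ be the difference between the predictor under this candidate and the true conditional expectation of the unsampled mean of area $i$. Conditioning on $y$ gives
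\[
\frac{\cAI_j}q=E\left[\log\frac{2\pi\hat\si_j^2}r+\frac{\si^2(1+rg)+rq^{-1}\sum_ie_{ji}^2}{\hat\si_j^2}\right].
\]
The $e_{ji}$ depend on $y$ only through the generalized least squares estimator, so they are independent of $\hat\si_j^2$.

For $j=1$, $nq\hat\si_1^2/\si^2$ is chi-squared with $nq-1$ degrees of freedom, and $q^{-1}\sum_iEe_{1i}^2\to0$. For $j=0$, $nq\hat\si_0^2/\si^2$ is noncentral chi-squared with $nq$ degrees of freedom and noncentrality $nq\{\delta+o(1)\}$. Moreover $e_{0i}=\beta(ng\bar x_i-\bar x_{i(u)})$, where $\bar x_i$ and $\bar x_{i(u)}$ are the sampled and unsampled covariate means. Hence $rq^{-1}\sum_ie_{0i}^2\to\beta^2(1+rng^2)$. The required limit is therefore
\[
\log(1+\delta)+\frac{1+rg+(1+rng^2)\beta^2/\si^2}{1+\delta}-(1+rg).
\]
This equals the stated expression, since $1-(n+1)g=(1-\psi)/(1+n\psi)$.\qed

\subsection{An extremal problem}

For $d>0$, let $Q(u)=(d^2-u^2)_+/2$, and let
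\[
P(u,t)=\frac1\pi\int\frac{t\,Q(b)}{t^2+(u-b)^2}\dd b\qquad(t>0)
\]
be its Poisson integral, so that $0\le P\le d^2/2$. We need three properties.

\medskip\noindent
(P1) \emph{The function $u\mapsto u^2/2+P(u,t)$ is even and convex. For $t=d$, its second derivative is at least $1/2$.}

Indeed, the second derivative is the Poisson integral of the measure $1+Q''$, which is Lebesgue measure on $\{|u|>d\}$ plus masses $d$ at $\pm d$. At height $d$, the Poisson kernel gives $[-d,d]$ mass at most $1/2$.

\medskip\noindent
(P2) \emph{$P(u,t)\ge Q(u)-2dt/\pi$.}

Since $Q''\ge-1$ and $0\le Q\le d^2/2$, we have $Q(u+s)+Q(u-s)-2Q(u)\ge-\min(s^2,d^2)$. Thus
\[
P(u,t)-Q(u)\ge-\frac t\pi\int_0^\infty\frac{\min(s^2,d^2)}{s^2}\dd s=-\frac{2dt}\pi.
\]

\noindent
(P3) \emph{Put $J(d,t)=t^2-2\om t-2P(0,t)+d^2/2$. For $0<d<\pi\om/2$ there is $t_d\in(0,\om)$ with $\partial_tJ(d,t_d)=0$ and $J(d,t_d)\le-c_*\om^2$. For $d=c_*\om$, we have $t_d=d$ and equality holds.}

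With $\alpha=\arctan(d/t)$, integration gives $P(0,t)=\{(d^2+t^2)\alpha-dt\}/\pi$. Hence
\[
\partial_tJ=2\{t-\om+2(d-t\alpha)/\pi\},\qquad \partial_dJ=d(1-4\alpha/\pi).
\]
The equation $\partial_tJ=0$ reads
\[
\om/d=(1-2\alpha/\pi)\cot\alpha+2/\pi.
\]
On $(0,\pi/2)$, the right side has negative derivative and falls from $\infty$ to $2/\pi$. There is thus a unique solution $\alpha$, which is smooth and increasing in $d$. Also $t_d<\om$, because $t\alpha<d$. The derivative of $J(d,t_d)$ with respect to $d$ is $d(1-4\alpha/\pi)$, so the maximum occurs at $\alpha=\pi/4$. There $t_d=d$ and $\om/d=1/2+2/\pi=1/c_*$, and $J=d^2/c_*-2\om d=-c_*\om^2$.

\subsection{Proof of Lemma \ref{lem:hel}}

After adjusting $C$, we may assume that $\om$ is large and that the characteristic functions agree on $[-\om-1,\om+1]$. Put $\mu=G-G'$, $\nu=G+G'$ and
\begin{gather*}
\Delta(x)=\int e^{-(b-x)^2/2}\dd\mu(b),\qquad F(x)=\int e^{-(b-x)^2/2}\dd\nu(b),\\
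M(x)=\int\frac{2\dd\nu(b)}{1+(b-x)^2}.
\end{gather*}
Then $|\Delta|\le F<M$ and $\int M=4\pi$. By (\ref{eq:div}), it suffices to prove
\begin{equation}\label{eq:point}
\Delta(x)^2/F(x)\le M(x)\exp(-c_*\om^2+C\om)
\end{equation}
for every $x$. We translate so that $x=0$, and divide $\mu$ and $\nu$ by $M(0)$, so that $M(0)=1$. Define $d>0$ by $F(0)=e^{-d^2/2}$. If $d>4\om/3$, then (\ref{eq:point}) follows from $\Delta^2/F\le F$ and $8/9>c_*$. We therefore assume $d\le4\om/3$, and use $Q$ and $P$ with this $d$.

\medskip\noindent
\emph{Step 1: the Cauchy transform.}
For $z=u+\ii v$ with $v\ne0$, let $K(z)=\int(z-b)^{-1}\dd\mu(b)$. Note that $K(\bar z)=\overline{K(z)}$. For $v>0$ we have $(z-b)^{-1}=-\ii\int_0^\infty e^{\ii t(z-b)}\dd t$, and the frequencies $t\le\om+1$ contribute nothing to $K$. Hence
\[
K(z)=\int\frac{e^{\ii s(z-b)}}{z-b}\dd\mu(b)\qquad(0\le s\le\om+1).
\]
Averaging over $s\in[\om,\om+1]$ gives $|K(z)|\le2e^{-\om v}\int|z-b|^{-2}\dd\nu(b)$. Since $(1+b^2)/|z-b|^2\le4(1+|z|^2)/v^2$, we obtain
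\begin{equation}\label{eq:K0}
|K(z)|\le4(1+|z|^2)v^{-2}e^{-\om|v|}.
\end{equation}
Thus $K_1(z)=e^{-\ii\om(z-\ii)}K(z)/z^2$ is analytic and bounded by $8$ on $\Im z\ge1$. Put
\[
\kappa=\sup_u|K_1(u+\ii)|e^{Q(u)}<\infty.
\]
The logarithm of the modulus of a bounded analytic function on a half-plane is at most the Poisson integral of its boundary values. Therefore
\begin{equation}\label{eq:K1}
|K(z)|\le\kappa|z|^2\exp\{-\om t-P(u,t)\}\qquad\mbox{for }z=u+\ii(1+t),\ t>0.
\end{equation}

\noindent
\emph{Step 2: a bound on $\kappa$.}
The function
\[
\Psi(z)=(z^2-d^2)^2e^{d^2/2}\int\frac{e^{-z^2/2}-e^{-b^2/2}}{z-b}\dd\mu(b)
\]
is entire. Off the real axis, the definition of $d$ gives
\begin{equation}\label{eq:Psi}
\Psi(z)=(z^2-d^2)^2\{e^{(d^2-z^2)/2}K(z)-K_2(z)\},\qquad|K_2(z)|\le1/|v|.
\end{equation}
Consider the rectangle $|u|\le d$, $|v|\le2$, on which $|e^{(d^2-z^2)/2}|=e^{Q(u)+v^2/2}$. On its vertical sides, $Q=0$ and $|z^2-d^2|\le C\om|v|$, so (\ref{eq:K0}) gives $|\Psi|\le C\om^4$. On its horizontal sides, (\ref{eq:K1}) with $t=1$ and (P2) give
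\[
|K(z)|e^{Q(u)}\le C\om^2\kappa e^{-\om+2d/\pi}\le C\om^2\kappa e^{-\om/7},
\]
because $1-8/(3\pi)>1/7$. By the maximum principle, $|\Psi|\le C\om^4(1+\om^2\kappa e^{-\om/7})$ throughout the rectangle.

At $z=u+\ii$ we have $|z^2-d^2|\ge1$ and $|z|\ge1$. So (\ref{eq:Psi}) gives the same bound for $|K_1(u+\ii)|e^{Q(u)}$ when $|u|\le d$. For $|u|>d$, this quantity is at most $8$. Hence
\[
\kappa\le C\om^4(1+\om^2\kappa e^{-\om/7}).
\]
Since $\kappa$ is finite and $\om$ is large, it follows that $\kappa\le C\om^4$.

\medskip\noindent
\emph{Step 3: conclusion.}
Take $t=t_d$ from (P3). By Cauchy's formula, $2\pi\ii\Delta(0)$ is the integral of $e^{-z^2/2}K(z)$ along the boundary of the strip $|v|\le1+t$. By (\ref{eq:K1}),
\[
|\Delta(0)|\le C\om^4e^{(1+t)^2/2-\om t}\int(\om^2+u^2)e^{-u^2/2-P(u,t)}\dd u .
\]
The last integral is at most $C\om^3e^{-P(0,t)}$. For $|u|\le d$ this follows from (P1), and for $|u|>d$ from $P(u,t)\ge0$ and $P(0,t)\le d^2/2$. Therefore $\Delta(0)^2/F(0)\le\exp\{J(d,t_d)+C\om\}$, and (P3) proves (\ref{eq:point}).\qed

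\subsection{Proof of Theorem \ref{thm:cap}}

Let $\om=\sqrt\la$. We write $G_U$ for the conditional law of $B$ and $\bar G$ for its marginal law. Finiteness, positivity and continuity of $\Cc$ follow from (i)--(iii).

\medskip\noindent
\emph{Part {\rm(i)}.}
The first inequality is clear. If $(U,B)$ is $s\la$-hidden, then $(U,\sqrt sB)$ is $\la$-hidden. Let $Y_1=\sqrt s(B+Z)$ and $Y_2=Y_1+\sqrt{1-s}\,Z'$, with $Z'$ an independent standard normal variable. Then $2I(U;Y_2)\le\Cc(\la)$. Given $(U,B,Y_2)$, the variable $Y_1$ is normal with variance $s(1-s)$, and $E(Y_1-Y_2)^2=1-s$. Hence
\[
I(U;Y_1\mid Y_2)\le E\,D\big(P_{Y_1|U,B,Y_2}\,\|\,\Nc(Y_2,1-s)\big)=\tfrac12\log(1/s).
\]
The claim follows from $I(U;B+Z)\le I(U;Y_2)+I(U;Y_1\mid Y_2)$.

\medskip\noindent
\emph{Upper bound in {\rm(ii)}.}
The Fej\'er density
\[
F_\om(x)=\frac\om{2\pi}\left\{\frac{\sin(\om x/2)}{\om x/2}\right\}^2
\]
has characteristic function supported in $[-\om,\om]$. Thus $G_U*F_\om=\bar G*F_\om$ for a $\la$-hidden pair, and
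\[
2I(U;B+Z)\le2E\,D(G_U*\phi\,\|\,G_U*F_\om)\le2D(\phi\|F_\om)=\log\frac{2\pi}{e\la}+4E\zeta(\om Z/2),
\]
where $\zeta(x)=\log|x/\sin x|$. We have $\zeta(x)\le x^2$ for $|x|\le1$, and $\int_j^{j+1}\zeta\le C\log(2+j)$ for $j\ge1$. Hence $E\zeta(\om Z/2)\le C\om^2$ for $\om\le1$.

\medskip\noindent
\emph{Lower bound in {\rm(ii)}: a lattice pair.}
Let $\xi$ have the density $w(x)\propto\{\sin(x/4)/x\}^4$. It has finite variance, and its characteristic function vanishes outside $(-1,1)$. For $\eta>0$, put
\[
B=\xi/(\eta\om),\qquad \ell=2\pi/\{(1+\eta)\om\},\qquad U=B\bmod\ell.
\]
For $|t|\le\om$ and every integer $j\ne0$,
\[
E\exp(\ii tB+2\pi\ii jU/\ell)=E\exp\{\ii(t+2\pi j/\ell)B\}=0.
\]
Taking $t=0$ shows that $U$ is uniform on $[0,\ell)$. For general $t$, all nonconstant Fourier coefficients of $E(e^{\ii tB}\mid U)$ vanish, so the pair is $\la$-hidden. Reduction modulo $\ell$ does not increase differential entropy. Thus
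\begin{equation}\label{eq:lat}
2I(U;B+Z)\ge2I\big(U;(U+Z)\bmod\ell\big)\ge\log\frac{\ell^2}{2\pi e}=\log\frac{2\pi}{e(1+\eta)^2\la}.
\end{equation}
Letting $\eta\to0$ completes (ii). For later use, note that $\Var(B)=\Var(\xi)/(\eta^2\la)$.

\medskip\noindent
\emph{Upper bound in {\rm(iii)}.}
The density $F^\circ(x)=\{F_1(x)+F_1(x-1)\}/2$ is at least $c/(1+x^2)$, and hence at least $c\phi(x)$. For $\om\ge1$, it follows that $\bar G*F^\circ=G_U*F^\circ\ge c\,G_U*\phi$. Put $\ep=e^{-\la}$ and $p=(1-\ep)\bar G*\phi+\ep\bar G*F^\circ$. Then $(G_U*\phi)/p\le Ce^\la$, and (\ref{eq:div}) gives
\[
D(G_U*\phi\|p)\le C\la\{h^2(G_U*\phi,\bar G*\phi)+\ep\}.
\]
Lemma \ref{lem:hel} now yields the bound.

\medskip\noindent
\emph{Lower bound in {\rm(iii)}: a two-point pair.}
Take $d=c_*\om$. On the upper half-plane define
\[
L(z)=\frac\ii\pi\int\frac{Q(b)}{z-b}\dd b,\qquad A(z)=\frac{e^{\ii\om z-L(z)}}{(1-\ii z)^4}.
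\]
Then $\Re L(u+\ii t)=P(u,t)\ge0$, and $L$ extends continuously to the real axis because $Q$ is Lipschitz with compact support. On that axis, $|A(b)|=e^{-Q(b)}(1+b^2)^{-2}$. Closing the contour upward shows that $\int e^{\ii sb}A(b)\dd b=0$ for $|s|\le\om$. The same is then true with $\Re A$ in place of $A$.

Let $G_\pm$ have absolutely continuous part $\om^{-3}\{|A(b)|\pm\Re A(b)\}\dd b$, with the remaining mass at the point $2\om$. Let $U$ be a random sign and $B\sim G_U$. This pair is $\la$-hidden, and $\Var(B)\le E(B-2\om)^2\le C/\om$.

Put $p_\pm=G_\pm*\phi$, and let $|x|\le1/\om$. Since $Q(b)+(x-b)^2/2\ge(d-|x|)^2/2$ for every $b$,
\begin{equation}\label{eq:den}
p_+(x)+p_-(x)\le Ce^{-d^2/2}.
\end{equation}
For the difference, put $S(z)=-z^2/2+\ii\om z-L(z)$ and shift the contour to obtain
\[
p_+(x)-p_-(x)=\frac{2\om^{-3}}{\sqrt{2\pi}}\,\Re\int_{\Im z=d}\frac{e^{S(z)+xz-x^2/2}}{(1-\ii z)^4}\dd z .
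\]
On the imaginary axis $S$ is real, and $2S(\ii t)=J(d,t)-d^2/2$. By (P3),
\[
S'(\ii d)=0,\qquad 2S(\ii d)+d^2/2=-c_*\om^2.
\]
By (P1), $\Re S(u+\ii d)\le S(\ii d)-u^2/4$. The function $\om^{-2}S(\om z)$ does not depend on $\om$. Hence $S''(\ii d)=-c_1$ for a constant $c_1>0$, and $S(u+\ii d)-S(\ii d)\to-c_1u^2/2$ for each $u$ as $\om\to\infty$. Dominated convergence gives, uniformly in $|x|\le1/\om$,
\[
p_+(x)-p_-(x)=2\om^{-3}(1+d)^{-4}e^{S(\ii d)}\{c_1^{-1/2}\cos(xd)+o(1)\}.
\]
Here $\cos(xd)\ge\cos1>0$. By (\ref{eq:div}), the triangle inequality for $h$, and (\ref{eq:den}),
\begin{equation}\label{eq:two}
I(U;B+Z)\ge\frac{h^2(p_+,p_-)}4\ge\frac18\int_{-1/\om}^{1/\om}\frac{(p_+-p_-)^2}{p_++p_-}\ge c\om^{-15}e^{-c_*\om^2}.
\end{equation}
This completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:up}}

We prove the bound with $1-3\eta$ in place of $1-\eta$, which suffices. We use the redundancy--capacity theorem (Kemperman, 1974; see also Haussler, 1997) in the following form. Let $\{P_u\}$ be any family of distributions with Lebesgue densities. Suppose that $I(U;Y)\le I_0<\infty$ whenever $U$ takes finitely many values and $Y|U\sim P_U$. Then there is a density $p$ with $D(P_u\|p)\le I_0$ for all $u$.

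We may assume that $\hat\si^2$ lies on a finite grid in $[\si_L^2,\si_U^2]$ with mesh at most $1/q$.

\medskip\noindent
\emph{Step 1: reduction to one dimension.}
Stack $y_1$ and $\tilde R^{-1/2}\tilde y$ as $Y=X_*\beta+z_*b_1+\ep_*$, so that $\|z_*\|^2=N$. Let $W=z_*^\top(Y-X_*\hat\beta)/N$, and let $V$ be the component of $Y-X_*\hat\beta$ orthogonal to $z_*$. Given $y_2,\dots,y_q$, these are independent, and
\[
W\sim b_1+e_0+\Nc(0,\si^2/N),\qquad|e_0|\le C\|\hat\beta-\beta\|,
\]
by (C3). We assign to $V$ the centered normal density with variance $\hat\si^2$ in each direction. By (C2) and (C3), the expected divergence for $V$ is at most $CN/q$. To $W$ we assign a density $\hat p_W$ constructed below from $y_2,\dots,y_q$.

This defines a joint density for $(y_1,\tilde y)$, and we take $\hat p$ to be its conditional density. By the chain rule, the excess cAI is at most
\[
2E\,D(P_W\|\hat p_W)+CN/q,
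\]
where $P_W$ is the law of $W$ given $y_2,\dots,y_q$.

\medskip\noindent
\emph{Step 2: the characteristic function.}
Let $k$ attain the maximum in $H$, so that $k\ge q^{a_L/a_U}$. Take the $k$ areas with the largest $a_i$, delete area 1 if it is among them, and call the resulting set ${\cal I}$. Define
\[
\hat\chi(t)=\frac1{|{\cal I}|}\sum_{i\in{\cal I}}\exp\left\{\frac{\ii t\,z_i^\top(y_i-X_i\hat\beta)}{a_i}+\frac{\hat\si^2t^2}{2a_i}\right\},
\]
and put
\[
T^2=(1-2\eta)H/\hat\si^2,\qquad s^2=\hat\si^2-k^{-1/4},\qquad\delta=k^{-\eta/4}.
\]
Let $\chi_0$ be $\hat\chi$ with the true $\beta$ and $\si^2$, and let $T_0^2=(1-\eta)H/\si^2$. For $|t|\le T_0$, $\chi_0(t)$ is an average of independent unbiased estimators of $\chi_G(t)$, each of modulus at most $k^{(1-\eta)/2}$. Hence
\begin{equation}\label{eq:chi}
E\int_{-T_0}^{T_0}|\chi_0-\chi_G|\le CT_0k^{-\eta/2}.
\end{equation}
By (C2), the event $\|\hat\beta-\beta\|+|\hat\si^2-\si^2|\le k^{-1/2+\eta/8}$ has probability at least $1-Ck^{-\eta/4}$. On this event, for large $q$, we have $T\le T_0$, $0\le\si^2-s^2\le2k^{-1/4}$, and $|\hat\chi-\chi_0|\le CT_0^2k^{-3\eta/8}$ on $[-T_0,T_0]$.

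On the same event, $P_W=G^\circ*\phi_{s^2/N}$, where $G^\circ$ is the law of $b_1+e_0+\Nc(0,(\si^2-s^2)/N)$. This law belongs to the set ${\cal G}$ of distributions with second moment at most $\tau^2+1$, and $|\chi_{G^\circ}-\chi_G|\le CT_0^2k^{-1/4}$ on $[-T_0,T_0]$. Since $T_0^2\le C\log q$, (\ref{eq:chi}) and Markov's inequality give an event ${\cal E}$, of probability at least $1-Ck^{-\eta/8}$, on which all of this holds and
\[
\int_{-T}^T|\hat\chi-\chi_{G^\circ}|<\delta .
\]
Fix a weakly dense sequence in ${\cal G}$. Let $G_0$ be its first member with $\int_{-T}^T|\hat\chi-\chi_{G_0}|<\delta$, or its first member if there is none. On ${\cal E}$, $G^\circ$ belongs to
\[
{\cal S}=\Big\{G'\in{\cal G}:\int_{-T}^T|\chi_{G'}-\chi_{G_0}|\le2\delta\Big\}.
\]
The pair $(G_0,\hat\si^2)$ takes countably many values, so the choices below are measurable.

\medskip\noindent
\emph{Step 3: making the agreement exact.}
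Take an even function with values in $[0,1]$ that equals $1$ on $[-T+1,T-1]$, vanishes outside $[-T,T]$, and has two derivatives bounded by $C$. Its inverse Fourier transform $\Gamma$ satisfies $|\Gamma(x)|\le CT/(1+x^2)$. For $G'\in{\cal S}$, put $\Delta=(G'-G_0)*\Gamma$. Then $\int\Delta=0$, and Fourier inversion gives $|\Delta|\le\delta$. The bound on second moments gives $|\Delta(x)|\le CT/(1+x^2)$. Combining the two bounds,
\[
|\Delta|\le\gamma\rho,\qquad\gamma=C\delta^{1/4}\log q,
\]
where $\rho$ is the probability density proportional to $(1+x^2)^{-3/4}$. Therefore
\[
G'_\sharp=\{G'+(\gamma\rho-\Delta)\dd x\}/(1+\gamma)
\]
is a mixture of $G'$ and another probability measure. On $[-T+1,T-1]$ its characteristic function is $(\chi_{G_0}+\gamma\chi_\rho)/(1+\gamma)$, which is the same for every $G'\in{\cal S}$.

For large $q$, $(T-1)^2s^2/N\ge(1-3\eta)\La$. Rescaling by $\sqrt N/s$ and applying the redundancy--capacity theorem, we obtain a density $p$ such that
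\[
2D(G'_\sharp*\phi_{s^2/N}\,\|\,p)\le\Cc((1-3\eta)\La)\qquad\mbox{for all }G'\in{\cal S}.
\]
By Theorem \ref{thm:cap} and (C4), the right side is at most $C\log q$. Thus (\ref{eq:mix}) gives, on ${\cal E}$,
\[
2D(P_W\|p)\le\Cc((1-3\eta)\La)+C\gamma\log q.
\]
Finally, let $\hat p_W$ be the mixture of $p$ and the standard Cauchy density with weights $1-1/q$ and $1/q$. On ${\cal E}$ this increases the divergence by at most $2/q$. Off ${\cal E}$, the density of $P_W$ is at most $C\sqrt N$, so the Cauchy component gives $D(P_W\|\hat p_W)\le C\log q+e_0^2$. Taking expectations proves the bound uniformly over $\Theta$.\qed

\subsection{Proof of Lemma \ref{lem:low}}

Fix $\beta=0$ and $\si=\si_L$, and center $B$. The conditional characteristic functions of $B$ agree near zero. So, almost surely, the conditional mean is zero and the conditional variance is $\Var(B)$.

Let $\rho_0$ be the density proportional to $(1+b^2/\tau^2)^{-2}$, which has mean zero and variance $\tau^2$. With $\ep=q^{-\eta a_L/(2a_U)}$, put
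\[
G_U=(1-\ep)\,{\rm Law}(\si B/\sqrt N\mid U)+\ep\rho_0,\qquad\bar G=EG_U.
\]
Then $(0,\si^2,G_U)\in\Theta$, and we use its law as a prior. Bounding $R_q$ below by the Bayes risk gives
\begin{equation}\label{eq:bayes}
R_q\ge2I(U;\tilde y\mid y)=2I(U;y,\tilde y)-2I(U;y).
\end{equation}
The statistic $(z_1^\top y_1+\tilde z^\top\tilde R^{-1}\tilde y)/N$ equals $b_1$ plus independent $\Nc(0,\si^2/N)$ noise. By (\ref{eq:mix}) and $\Cc(\La)\le C\log q$,
\[
I(U;y,\tilde y)\ge(1-\ep)I(U;B+Z)-\ep\log(e/\ep)\ge I(U;B+Z)-C\ep\log q .
\]

It remains to bound $I(U;y)$. In area $i$, the sufficient statistic $z_i^\top y_i/a_i$ has conditional density $G_U*\phi_v$ with $v=\si^2/a_i$. By (C1), $\bar G*\phi_v(x)\ge c\ep/(1+x^4)$. The function $\chi_{G_U}-\chi_{\bar G}$ has two bounded derivatives and vanishes on $[-T,T]$, where now $T^2=(1+\eta)H/\si^2$. Bounding $D$ by the chi-squared divergence and using Plancherel's theorem,
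\begin{align*}
D(G_U*\phi_v\,\|\,\bar G*\phi_v)&\le\frac C\ep\int(1+x^4)\{(G_U-\bar G)*\phi_v(x)\}^2\dd x\\
&\le\frac C\ep\int_T^\infty(1+t^4)e^{-vt^2}\dd t\le\frac C\ep(\log q)^2e^{-(1+\eta)H/a_i}.
\end{align*}
By the definition of $H$, we have $e^{-H/a_{(k)}}\le1/k$ and $e^{-\eta H/a_i}\le\ep^2$. The areas are independent given $U$, so summing over $i$ gives $I(U;y)\le C\ep(\log q)^3$. Inserting the two bounds in (\ref{eq:bayes}) proves the lemma.\qed

\subsection{Proof of Theorem \ref{thm:main}}

By Lemma \ref{lem:up} and Theorem \ref{thm:cap}(i), $R_q\le\Cc(\La)-\log(1-\eta)+o(1)$ for every $\eta$. This gives the upper bound in (\ref{eq:main}). For the lower bound, we may pass to a subsequence along which $\La$ has a limit in $[0,\infty]$.

If $\La\to\infty$, then $\Cc(\La)\to0$ and there is nothing to prove.

If $\La\to0$, take the lattice pair with $\la=(1+\eta)\La$. Its variance is $O(N/H)=o(N)$, so Lemma \ref{lem:low} and (\ref{eq:lat}) give
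\[
R_q\ge\log\{2\pi/(e\La)\}-3\log(1+\eta)-o(1).
\]
Since $\eta$ is arbitrary, Theorem \ref{thm:cap}(ii) gives both (\ref{eq:main}) and (\ref{eq:small}).

If $\La\to\la\in(0,\infty)$, choose a $(1+3\eta)\la$-hidden pair with $2I(U;B+Z)>\Cc((1+3\eta)\la)-\eta$. Mutual information is a supremum over finite partitions, and coarsening $U$ keeps a pair hidden. So we may assume that $U$ takes finitely many values. Multiply each conditional law of $B$ by $w(b/M)$, where $w$ is the density used for the lattice pair, and renormalize. The new laws have finite variance. Their characteristic functions agree for $|t|\le\sqrt{(1+3\eta)\la}-1/M$, because the Fourier transform of $w(\cdot/M)$ is supported in $[-1/M,1/M]$.

As $M\to\infty$, the new laws converge to the old ones in total variation, and mutual information is lower semicontinuous. For a large fixed $M$ we therefore have a $(1+2\eta)\la$-hidden pair with finite variance that satisfies the same strict inequality. As $N\to\infty$, Lemma \ref{lem:low} applies to it, and $\liminf R_q\ge\Cc((1+3\eta)\la)-\eta$. Continuity of $\Cc$ completes the proof of (\ref{eq:main}). The criterion for $R_q\to0$ follows because $\Cc$ is positive, nonincreasing and tends to zero.

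Finally, let $\La\to\infty$. Then $N=o(\log q)$, and $\La=o(\log q)$ because $N\to\infty$. The remainders in Lemmas \ref{lem:up} and \ref{lem:low} are thus $o(e^{-2\La})$. The two-point pair with $\la=(1+\eta)\La$ has variance tending to zero, so Lemma \ref{lem:low} applies to it. From (\ref{eq:two}) and Theorem \ref{thm:cap}(iii),
\[
-c_*(1+\eta)\le\liminf\frac{\log R_q}\La\le\limsup\frac{\log R_q}\La\le-c_*(1-\eta).
\]
Letting $\eta\to0$ proves (\ref{eq:large}).\qed

\section*{References}
\begin{description}\small
\item Battese, G. E., Harter, R. M. and Fuller, W. A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. \emph{J. Amer. Statist. Assoc.} 83, 28--36.
\item Butucea, C. and Tsybakov, A. B. (2004). Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471.
\item Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.} 83, 1184--1186.
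\item Chen, J. and Wu, Y. (2026). Sharp regret--Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.
\item George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback--Leibler loss. \emph{Ann. Statist.} 34, 78--91.
\item Greven, S. and Kneib, T. (2010). On the behaviour of marginal and conditional AIC in linear mixed models. \emph{Biometrika} 97, 773--789.
\item Haussler, D. (1997). A general minimax result for relative entropy. \emph{IEEE Trans. Inform. Theory} 43, 1276--1280.
\item Jia, Z., Polyanskiy, Y. and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308.
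\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 1647--1684.
\item Jung, J. and Gao, C. (2026). Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.
\item Kawakubo, Y. and Kubokawa, T. (2014). Modified conditional AIC in linear mixed models. \emph{J. Multivariate Anal.} 129, 44--56.
\item Kawakubo, Y., Sugasawa, S. and Kubokawa, T. (2018). Conditional Akaike information under covariate shift with application to small area estimation. \emph{Canad. J. Statist.} 46, 316--335. arXiv:1501.03889.
\item Kemperman, J. H. B. (1974). On the Shannon capacity of an arbitrary channel. \emph{Indag. Math. (Proc.)} 77, 101--115.
\item Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.
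\item Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA} 113, 13283--13288.
\item Sarkar, A., Mukherjee, G. and Yano, K. (2026). Empirical Bayes predictive density estimation under covariate shift in large imbalanced linear mixed models. arXiv:2603.27984.
\item Vaida, F. and Blanchard, S. (2005). Conditional Akaike information for mixed-effects models. \emph{Biometrika} 92, 351--370.
\end{description}

\end{document}
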